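# Certifying Fast Rates in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Kallus and Uehara (2021) showed that linear fitted $Q$-iteration (FQI) has regret $O(n^{-(1+\alpha)/2})$ under a margin condition with exponent $\alpha$. The margin is a property of the unknown MDP, so the user cannot compute this bound. We ask how much of the speed-up can be *verified* from the offline data. We construct an upper confidence bound on the regret that is valid under linear Bellman completeness alone. If the margin exponent is $\alpha$ under the optimal policy and $\beta$ under the logged data, the bound has order $n^{-\min\{(1+\alpha)/2,\ 1+\beta/4,\ 3/2\}}$. The procedure knows neither exponent, and for every pair $(\alpha,\beta)$ no algorithm can guarantee a better rate. Thus the $1/n$ rate for $\alpha=1$ can be certified, but nothing beyond $n^{-3/2}$ can be certified in any noisy linear MDP with a decision boundary. We also classify noisy linear MDPs with finitely many states, where the only possible certification rates are $n^{-1/2}$, $n^{-1}$, $n^{-3/2}$ and $0$. For general Bellman-complete classes, no speed-up can be certified in the worst case.

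## 1 Introduction

In offline reinforcement learning (RL), a policy is learned from logged transitions and usually cannot be tried before it is used. Someone must then decide whether to deploy it or wait for more data. That decision calls for a computable bound on the policy's regret.

Worst-case analyses supply such a bound, of order $n^{-1/2}$. Hu, Kallus and Uehara (2021), henceforth HKU, explained why the actual regret is often far smaller. A greedy policy errs only where two actions are nearly tied, and such states tend to be rare. They obtain regret $O(1/n)$ in typical linear problems and $e^{-\Omega(n)}$ in tabular ones. But how rare the near-ties are depends on the unknown $Q^*$ and the unknown dynamics. Subtracting confidence bounds for the optimal value and the learned policy's value does not help, since each has error of order $n^{-1/2}$.

In this paper we determine the rate at which regret can be certified in the linear setting. Up to constants, it is
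$$
n^{-(1+\alpha)/2}\;+\;n^{-1-\beta/4}\;+\;n^{-3/2}.
$$
The first term is the fast rate itself. The second pays for near-ties that appear in the data and that the learned policy might reach. The third pays for near-ties that the data have never shown. Our certificate comes from a single policy evaluation, with an artificial reward of size $n^{-1/2}$ that dominates the unknown loss at each state. To our knowledge, it is the first certificate for offline RL with function approximation shown to beat $n^{-1/2}$ without a known margin or a uniform action gap.

### 1.1 Set Up

An MDP $M$ has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a kernel $P$, and rewards in $[-1,1]$ with mean $r(s,a)$. The discount $\gamma\in(0,1)$ and the initial distribution $\mu$ are known, and $H=1/(1-\gamma)$. Policies are stationary and may be randomized. We write $V^\pi$ for the discounted value from $\mu$ and $d^\pi$ for the normalized discounted state occupancy. The Bellman optimality operator is $\mathcal T$, its fixed point is $Q^*$, and $\pi^*$ is a deterministic $Q^*$-greedy policy. Let $V^*(s)=\max_aQ^*(s,a)$. By the performance difference lemma (Kakade and Langford, 2002), the regret is
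$$
R_M(\pi):=V^{\pi^*}-V^\pi=\mathbb E^\pi\sum_{k\ge0}\gamma^k\big(V^*(s_k)-Q^*(s_k,a_k)\big).\tag{1}
$$

The data are $n$ independent tuples $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu_b$. Given $(s_i,a_i)$, the reward and next state are drawn independently from the MDP. We write $\nu_b$ for the law of $s_i'$.

We are given features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ that span $\mathbb R^d$ and satisfy $\|\phi\|\le1$. A function is *linear* if it equals $\phi^\top w$ for some $w$. Put $h_w(s)=\max_a\phi(s,a)^\top w$ and $Pf(s,a)=\int f(s')P(ds'\mid s,a)$.

**Assumption 1 (Completeness).** $\mathcal T$ maps linear functions to linear functions. Equivalently, $r$ and every $Ph_w$ are linear.

**Assumption 2 (Feature coverage).** $\lambda_{\min}(\mathbb E_{\mu_b}\phi\phi^\top)\ge\lambda_0>0$.

HKU assume that $\mathcal T$ preserves a ball of linear functions, which implies Assumption 1 by homogeneity. Under Assumption 1 we write $\mathcal T(\phi^\top w)=\phi^\top Tw$ and $Q^*=\phi^\top w^*$. A kernel is *linear* if $Pf$ is linear for all bounded measurable $f$. A *linear MDP* has a linear kernel and a linear mean reward, so it satisfies Assumption 1.

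**Notation.** $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm for matrices. We put $\|w\|_\phi=\|\phi^\top w\|_\infty$, $\phi_i=\phi(s_i,a_i)$ and $\mu(f)=\int f\,d\mu$. The standard basis is $e_1,\dots,e_d$. Constants $c,C>0$ do not depend on $n$ and may change between occurrences.

### 1.2 The Certification Problem

Fix $\delta\in(0,1/8]$. A learner returns a policy $\hat\pi$ and a *certificate* $\hat U$. It is *honest* on a class of MDPs if
$$
\mathbb P\big(R_M(\hat\pi)\le\hat U\big)\ge1-\delta\qquad\text{for every }M\text{ in the class and every }n.
$$
Unless stated otherwise, the class is that of all linear MDPs with features $\phi$. No margin is assumed of its members.

An instance has *certification rate* $\rho_n$ if there are $c,C>0$ such that, on that instance and for all large $n$:

- some honest learner has $\hat U\le C\rho_n$ with probability at least $1-2\delta$;
- every honest learner has $\hat U\ge c\rho_n$ with probability at least $1/2$.

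Our learners do not use $\mu_b$, and our lower bounds hold even when it is known.

The margin at a state is
$$
\Delta(s)=\min\{V^*(s)-Q^*(s,a):\phi(s,a)\ne\phi(s,\pi^*(s))\},\qquad\min\emptyset=\infty.
$$
We call $s$ a *tie* if $\Delta(s)=0$. The ties form the decision boundary.

**Condition 1 (Margin).** A state distribution $\nu$ has margin exponent $\alpha\in[0,\infty]$ if there is $\Delta_0>0$ with $\nu(\Delta\le t)\le(t/\Delta_0)^\alpha$ for all $0<t<\Delta_0$. For $\alpha=\infty$ the right side is $0$.

Every distribution has exponent $0$. HKU impose their condition on the occupancies of a whole class of policies, whereas we use only $d^{\pi^*}$ and $\nu_b$. They also exempt exact ties, which cause no regret. Theorem 6 shows that ties must be counted for certification.

### 1.3 An Example Where Learning Is Easier than Certifying

Fix $\alpha,\beta\in[0,\infty]$. Let $\zeta_\kappa$ be the law on $[0,1]$ with $\zeta_\kappa([0,t])=t^\kappa$, where $\zeta_0$ and $\zeta_\infty$ are the point masses at $0$ and $1$. Take $\mathcal S=\{\mathsf o,\mathsf z\}\cup[0,1]$, $\mathcal A=\{1,2,3\}$ and $d=5$. The features are
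$$
\phi(\mathsf o,1)=e_1,\quad\phi(\mathsf o,2)=\tfrac12(e_1+e_2),\quad\phi(\mathsf o,3)=e_2,\quad\phi(x,1)=(1-x)e_3+xe_4
$$
for $x\in[0,1]$, and $e_5$ at all other pairs. Writing $\phi^{(j)}$ for the $j$th coordinate, set
$$
\mu=\tfrac12\delta_{\mathsf o}+\tfrac12\zeta_\alpha,\qquad P=\tfrac12\phi^{(1)}\zeta_\beta+\big(1-\tfrac12\phi^{(1)}\big)\delta_{\mathsf z},\qquad r=-\tfrac12\big(\phi^{(1)}+\phi^{(4)}\big),
$$
with rewards in $\{-1,1\}$. The coordinates of $\phi$ sum to one, so this is a linear MDP. We call it $M_{\alpha,\beta}$.

Let $\mu_b$ be any distribution that satisfies Assumption 2 and gives no mass to $(\mathsf o,3)$. One choice is uniform on $(\mathsf o,1),(\mathsf o,2),(0,1),(1,1),(\mathsf z,1)$. When $0<\beta<\infty$, another is the occupancy of the behavior policy that randomizes between actions 1 and 2.

Since $\max_ar(s,a)=0$ everywhere, $Q^*=r$. Hence $\Delta(\mathsf o)=1/4$, $\Delta(x)=x/2$ and $\Delta(\mathsf z)=\infty$. It follows that $d^{\pi^*}$ has margin exponent $\alpha$ and $\nu_b$ has margin exponent $\beta$.

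One can read the actions at $\mathsf o$ as doses. The two logged doses lead to a complication with probabilities $1/2$ and $1/4$, and linear extrapolation shows that the third removes it. If $\alpha=\infty$, FQI has zero regret with probability tending to one. Yet the data cannot exclude a small remaining risk of complications with $x$ near $0$, where the best action is unknown. For $\beta=1$ the certification rate turns out to be $n^{-5/4}$.

## 2 Fast Certificates for Linear Fitted $Q$-Iteration

Split the data into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $m=\lfloor n/3\rfloor$, and let $L=\log(8/\delta)$. For a scalar or vector response $y$, define
$$
\hat\Sigma_k=\frac1m\sum_{i\in\mathcal D_k}\phi_i\phi_i^\top,\qquad\mathrm{LS}_k[y]=\hat\Sigma_k^{-1}\frac1m\sum_{i\in\mathcal D_k}\phi_iy_i^\top,\qquad\hat\lambda_k=\lambda_{\min}(\hat\Sigma_k),\qquad\tau_k=\frac{3\sqrt{L/m}}{\hat\lambda_k}.
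$$
The procedure is as follows. If $n<3$ or a required inverse does not exist, it returns any policy and $\hat U=\infty$.

1. **Fit.** Starting from $0$, iterate $w\leftarrow\mathrm{LS}_1[r+\gamma h_w(s')]$ at least $H\log m$ times to obtain $\hat w$. Let $\hat\pi$ be greedy for $\phi^\top\hat w$, choosing among maximizers an action with the lexicographically largest feature vector. Put $\psi(s)=\phi(s,\hat\pi(s))$.

2. **Bound the error.** Set
$$
\epsilon=H\sqrt{d/\hat\lambda_2}\,\Big(\big\|\hat w-\mathrm{LS}_2[r+\gamma h_{\hat w}(s')]\big\|+(1+\|\hat w\|)\tau_2\Big).
$$

3. **Form the artificial reward.** Set
$$
g=\sum_{j=1}^d\big(h_{\hat w+\epsilon e_j}+h_{\hat w-\epsilon e_j}-2h_{\hat w}\big),\qquad\text{so that}\quad0\le g\le\bar g:=2d\epsilon.
$$

4. **Evaluate it.** Compute $\hat b=\mathrm{LS}_3[g(s')]$, $\hat G=\mathrm{LS}_3[\psi(s')]$ and $\hat v=\gamma(I-\gamma\hat G)^{-1}\hat b$. Return $\hat\pi$ and
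$$
\hat U=\mu(g+\psi^\top\hat v)+H\tau_3(\hat\sigma+\|\hat v\|),\qquad\text{where}\quad\hat\sigma^2=\frac{\bar g}m\Big(\sum_{i\in\mathcal D_3}g(s_i')+\bar gL\Big).
$$

Step 4 is least-squares temporal difference learning (Bradtke and Barto, 1996). The obvious artificial reward would be an indicator of near-ties, but completeness does not make its conditional expectation linear. The second difference $g$ also vanishes away from near-ties, and $Pg$ is linear.

**Theorem 1.** *For every $\mu_b$, the procedure is honest on the class of all MDPs satisfying Assumption 1. This remains true if $\hat w$ is replaced by any estimate computed from $\mathcal D_1$.*

To describe the size of $\hat U$, let $J(u)$ be the optimal value when the mean reward is changed to $r+\phi^\top u$. Define
$$
\omega(\rho)=\max_{\|u\|_\phi\le\rho}\{J(u)+J(-u)-2J(0)\}.
$$
Yang and Yuan (2026) use a modulus of this form to characterize local minimax regret in linear optimization over a known feasible set.

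**Theorem 2.** *Suppose Assumptions 1 and 2 hold. There is $C=C(d,\gamma,\lambda_0,\delta)$ such that, for $n\ge C$, with probability at least $1-2\delta$, we have $R_M(\hat\pi)\le C\omega(C/\sqrt n)$ and*
$$
\hat U\le C\,\omega\Big(\frac C{\sqrt n}\Big)+\frac Cn\sqrt{\nu_b\Big(\Delta\le\frac C{\sqrt n}\Big)}+\frac C{n^{3/2}}.
$$

The constant does not depend on the number of states or actions. The modulus is controlled by the margin under the optimal policy alone.

**Lemma 3.** *Under Assumption 1, $\omega(\rho)\le4H^2\rho\;d^{\pi^*}(\Delta\le2H\rho)$.*

Substituting this into Theorem 2 gives our main rate.

**Corollary 4.** *Suppose Assumptions 1 and 2 hold, $d^{\pi^*}$ has margin exponent $\alpha$, and $\nu_b$ has margin exponent $\beta$. For $n\ge C$, with probability at least $1-2\delta$,*
$$
\hat U\le C\,n^{-\min\{(1+\alpha)/2,\ 1+\beta/4,\ 3/2\}}.
$$
*Here $C$ may also depend on the margin parameters.*

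For $\alpha\le1$, the full fast rate is certified with no margin condition on the data. For $\alpha=\beta$, it is certified up to $\alpha=2$.

## 3 Limits to Certification

Call an MDP *noisy* if its rewards take values in $\{-1,1\}$ and $\|r\|_\infty<1$. The following bounds hold at fixed instances. They apply to every honest learner, including learners designed for that instance.

**Theorem 5.** *Let $M$ be a noisy linear MDP. There is $c>0$ such that, for all large $n$ and every honest learner, each of the following holds with probability at least $1/2$.*

*(a) $\hat U\ge\frac12\omega(c/\sqrt n)$.*

*(b) If $\mathcal S$ contains a tie, then $\hat U\ge cn^{-3/2}$.*

*(c) For the instance $M_{\alpha,\beta}$ of Section 1.3, $\hat U\ge cn^{-\min\{(1+\alpha)/2,\ 1+\beta/4,\ 3/2\}}$.*

Part (c) shows that Corollary 4 is sharp for every $(\alpha,\beta)$. Part (a) and Theorem 2 give an instance-by-instance comparison. Given a constant multiple of the data, our certificate matches any honest competitor up to a constant factor and an additive $O(1/n)$.

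Part (b) does not require the tie to be reachable. Its hypothesis is mild for continuous states. It holds whenever $\mathcal S$ is connected, $\phi$ is continuous, distinct actions have distinct features, and no single action is optimal everywhere.

## 4 The Four Rates of Finite Linear MDPs

When $\mathcal S$ is finite, HKU's margin condition always holds with $\alpha=\infty$, and any sufficiently accurate estimate of $Q^*$ has zero regret. Certification separates these instances into four classes.

Let $\mathcal X$ be the set of ties. Let $\mathcal R$ be the set of states that $\pi^*$ visits with positive probability from $\mu$. Let $\mathcal Y\supseteq\mathcal X$ be the set of states from which $\pi^*$ reaches $\mathcal X$ with positive probability. Call $(s,a)$ *logged* if $\mu_b(s,a)>0$.

A *leak* is a linear kernel $P'$ with two properties:

- $P'(\cdot\mid s,a)\ll P(\cdot\mid s,a)$ at every logged pair;
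- $P'(\mathcal Y\mid s,\pi^*(s))>0$ for some $s\in\mathcal R$.

A leak thus opens a route to a tie without creating a new transition at any logged pair. Whether one exists can be decided by a linear program.

**Theorem 6.** *Let $M$ be a noisy linear MDP with finite $\mathcal S$, and suppose Assumption 2 holds. Its certification rate is given by the table. A single honest learner attains the rate in every case.*

| Case | Condition | Rate |
|---|---|---|
| 1 | $\mathcal R\cap\mathcal X\ne\emptyset$ | $n^{-1/2}$ |
| 2 | $\mathcal R\cap\mathcal X=\emptyset$ and there is a leak | $n^{-1}$ |
| 3 | $\mathcal R\cap\mathcal X=\emptyset$, $\mathcal X\ne\emptyset$, and there is no leak | $n^{-3/2}$ |
| 4 | $\mathcal X=\emptyset$ | $0$ |

All four cases occur. Restricting $M_{\alpha,\beta}$ to the states $\{\mathsf o,\mathsf z,0,1\}$ gives cases 1, 2 and 3 for $(\alpha,\beta)=(0,0)$, $(\infty,0)$ and $(\infty,\infty)$, respectively.

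Case 2 is caused by extrapolation. It cannot occur if $(s,\pi^*(s))$ is logged for all $s\in\mathcal R$. In particular, tabular MDPs satisfying Assumption 2 have only the other three rates.

## 5 General Function Approximation

HKU also obtain fast regret rates for general classes $\mathcal F$, assuming completeness and concentrability. The latter means that the state–action law at any time, under any sequence of policies, has bounded density with respect to $\mu_b$. These rates cannot be certified.

**Theorem 7.** *For every $n$ there are a finite state space, two actions, distributions $\mu$ and $\mu_b$, a class $\mathcal F$ of three functions, and a family $\mathfrak M$ of MDPs with the following properties. Every member of $\mathfrak M$ satisfies $\mathcal T\mathcal F\subseteq\mathcal F$ and has concentrability at most $16$. For every learner honest on $\mathfrak M$, there is $M\in\mathfrak M$ in which every reachable state has action gap $1/2$, every $\mathcal F$-greedy policy is optimal, and*
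$$
\mathbb P\Big(\hat U\ge\frac{\gamma^2}{24\sqrt n}\Big)\ge\frac12.
$$

For finite classes and a known concentrability bound, the worst-case guarantee of Chen and Jiang (2019) already gives a certificate of order $n^{-1/2}$. The exponent in Theorem 7 is therefore exact.

## 6 Related Literature

**Fast rates.** Farahmand (2011) related the distribution of action gaps to the loss of greedy policies. HKU derived fast statistical rates, and Duan and Wainwright (2024) obtained them from stability conditions. These bounds involve unknown properties of the instance. Theorem 5(a) and our convexity bound in terms of $\omega$ parallel the modulus bounds of Yang and Yuan (2026). In our problem the feasible set of occupancies is itself unknown, which produces the other two terms.

**Certificates and verification in RL.** Dann et al. (2019) introduced policy certificates in online RL. The closest work is by Wagenmaker and Pacchiano (2023). Following Katz-Samuels and Jamieson (2020), they separate verifiable from unverifiable learning and show that verification needs more coverage. Their guarantees, like those of Wagenmaker and Jamieson (2022), estimate the values of competing policies individually to accuracy $\varepsilon$, at a cost of order $\varepsilon^{-2}$. Corollary 4 needs only $O(1/\varepsilon)$ samples when $\alpha=1$, and our separations occur under full feature coverage.

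For online tabular problems, Wagenmaker et al. (2022) weight gaps by visitation probabilities, and Narang et al. (2024) estimate differences between policies. Wang (2026) studies sequential certification of policy improvement from logs.

**Inference on values.** Confidence bounds for the value of a given or optimal policy (Duan et al., 2020; Shi et al., 2022; Lu et al., 2026) have width of order $n^{-1/2}$. Our certificate bounds the difference of two such values without estimating either.

**Data-dependent bounds and honesty.** In supervised learning, local Rademacher complexities give computable fast bounds on excess risk (Koltchinskii, 2006). There the covariate distribution is sampled directly, whereas the occupancy of a learned policy is not. Limits on the adaptivity of honest confidence intervals are classical (Cai and Low, 2004), and our testing arguments follow that tradition.

**Borrowed techniques.** Lemma 8 uses an idea of Golowich and Moitra (2024), who differentiate the completeness relation to show that expected greedy features are linear. The hidden partition in Theorem 7 adapts the planted-subset construction of Foster et al. (2022).

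## 7 Proofs

### 7.1 Proofs for Section 2

Since $w^\top\hat\Sigma_kw\le\|w\|_\phi^2$, we have
$$
\|w\|_\phi\le\|w\|\le\hat\lambda_k^{-1/2}\|w\|_\phi.\tag{2}
$$
Under Assumption 2, the same holds with $\lambda_0$ in place of $\hat\lambda_k$. The map $T$ is a $\gamma$-contraction in $\|\cdot\|_\phi$, and $\|w^*\|_\phi\le H$.

**Lemma 8.** *Under Assumption 1, for any $\hat w$ there is a matrix $G$ such that $P(\psi^\top x)=\phi^\top Gx$ for all $x\in\mathbb R^d$. It satisfies $\|Gx\|_\phi\le\|x\|_\phi$.*

*Proof.* Let $\mathcal L$ be the vector space of bounded measurable $f$ for which $Pf$ is linear. It is closed under uniformly bounded pointwise limits, by dominated convergence and because the linear functions form a finite-dimensional space.

For a measurable family of nonempty sets $A(s)\subseteq\mathcal A$, put $h^A_x(s)=\max_{a\in A(s)}\phi(s,a)^\top x$. Call $A$ *good* if $h_x^A\in\mathcal L$ for all $x$. Suppose $A$ is good, and let $A'(s)=\arg\max_{a\in A(s)}\phi(s,a)^\top w$. Then
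$$
h^{A'}_x=\lim_{k\to\infty}k\,\big(h^A_{w+x/k}-h^A_w\big)
$$
pointwise, with all terms bounded by $\|x\|$. So $A'$ is good.

The family $A\equiv\mathcal A$ is good by Assumption 1. Refine it successively with $w=\hat w,e_1,\dots,e_d$. All remaining actions at $s$ have feature $\psi(s)$, so $\psi^\top x\in\mathcal L$ for every $x$. Finally, $\|P(\psi^\top x)\|_\infty\le\|x\|_\phi$. ∎

**Proof of Theorem 1.** Condition on $\mathcal D_1$ and on the state–action pairs in $\mathcal D_2$ and $\mathcal D_3$. We may assume $\hat\lambda_2,\hat\lambda_3>0$.

*Concentration.* We use Bernstein's inequality in Hilbert space (Pinelis, 1994, Theorem 3.4). If $X_i$ are independent and centered, $\|X_i\|\le B$, and $\sum_i\mathbb E\|X_i\|^2\le V$, then
$$
\Big\|\sum_iX_i\Big\|\le\sqrt{2VL}+\tfrac23BL\quad\text{with probability at least }1-2e^{-L}=1-\delta/4.\tag{3}
$$

Suppose $\|y\|\le K$ and $\mathbb E[y\mid s,a]=\Theta^\top\phi(s,a)$. Apply (3) to $X_i=\phi_i(y_i-\Theta^\top\phi_i)^\top$, with $B=2K$ and $V=mK^2$. This gives $\|\mathrm{LS}_k[y]-\Theta\|\le K\tau_k$ if $L\le m$. If $L>m$, the same conclusion follows from $\|X_i\|\le2K$. Thus each of
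$$
\big\|\mathrm{LS}_2[r+\gamma h_{\hat w}(s')]-T\hat w\big\|\le(1+\|\hat w\|)\tau_2,\qquad\|\hat G-G\|\le\tau_3\tag{4}
$$
fails with probability at most $\delta/4$.

Now condition also on $\mathcal D_2$, which fixes $g$. By Assumption 1, $Pg=\phi^\top b$ for some $b$. Put $p_i=\phi_i^\top b$ for $i\in\mathcal D_3$. A random variable $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Applying this to $g(s_i')/\bar g$ and using Markov's inequality gives
$$
\sum_ip_i\le2\Big(\sum_ig(s_i')+\bar gL\Big)=\frac{2m\hat\sigma^2}{\bar g}
$$
except with probability $e^{-L}$. Apply (3) to $\phi_i(g(s_i')-p_i)$, with $B=\bar g$ and $V=\bar g\sum_ip_i$. Since $\bar gL\le\hat\sigma\sqrt{mL}$, the bound in (3) is at most $3\hat\sigma\sqrt{mL}$ on the preceding event. Hence
$$
\|\hat b-b\|\le\tau_3\hat\sigma.\tag{5}
$$
Altogether, (4) and (5) hold with probability at least $1-\delta$. We work on this event.

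*The artificial reward dominates the loss.* By contraction, $\|\hat w-w^*\|_\phi\le H\|\hat w-T\hat w\|_\phi$. With (2) and (4), this gives $\|\hat w-w^*\|_1\le\epsilon$. So $w^*$ lies in the convex hull of the $2d$ points $\hat w\pm\epsilon e_j$.

The function $B_s(w)=h_w(s)-\psi(s)^\top w$ is convex and nonnegative, and $B_s(\hat w)=0$. Therefore
$$
V^*(s)-Q^*(s,\hat\pi(s))=B_s(w^*)\le\sum_{j,\pm}B_s(\hat w\pm\epsilon e_j)=g(s).\tag{6}
$$
By (1),
$$
R_M(\hat\pi)\le\Gamma:=\mathbb E^{\hat\pi}\sum_{k\ge0}\gamma^kg(s_k).
$$

*Evaluation.* By Lemma 8, $v=\gamma(I-\gamma G)^{-1}b$ exists. The function $W=g+\psi^\top v$ satisfies $\gamma PW=\phi^\top v$, so $W(s)=g(s)+\gamma PW(s,\hat\pi(s))$. Hence $\Gamma=\mu(g+\psi^\top v)$.

If $\hat v$ does not exist, then $\hat U=\infty$. Otherwise,
$$
(I-\gamma G)(\hat v-v)=\gamma(\hat b-b)+\gamma(\hat G-G)\hat v.
$$
Lemma 8, (4) and (5) give $\|\hat v-v\|_\phi\le H\tau_3(\hat\sigma+\|\hat v\|)$. We conclude that
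$$
R_M(\hat\pi)\le\Gamma\le\hat U\le\Gamma+2H\tau_3(\hat\sigma+\|\hat v\|).\tag{7}
$$
This proves the theorem. ∎

**Proof of Theorem 2.** Assume (4) and (5). By the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1), all three $\hat\lambda_k$ are at least $\lambda_0/2$ except with probability $3de^{-m\lambda_0/8}$. This is at most $\delta/4$ for $n\ge C$, and we assume this event too.

*Bounding $\epsilon$.* We first recover HKU's estimation rate under our form of completeness. Let
$$
Z=\sup_{|t|\le1,\ \|w\|\le1,\ \|z\|\le1}\ \frac1m\sum_{i\in\mathcal D_1}z^\top\phi_i\Big[t\big(r_i-r(s_i,a_i)\big)+\gamma\big(h_w(s_i')-Ph_w(s_i,a_i)\big)\Big].
$$
The summands are centered, bounded, and uniformly Lipschitz in the $2d+1$ parameters. Symmetrization and Dudley's entropy bound (Wainwright, 2019, Chapters 4–5) give $\mathbb EZ\le C/\sqrt m$. So $Z\le C/\sqrt m$ except with probability $\delta/4$.

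By positive homogeneity, for every $w$,
$$
\big\|\mathrm{LS}_1[r+\gamma h_w(s')]-Tw\big\|\le C(1+\|w\|)/\sqrt m.
$$
The errors $E_k=\|w_k-w^*\|_\phi$ of the FQI iterates therefore satisfy, for $n\ge C$,
$$
E_{k+1}\le\gamma E_k+\frac{C(1+E_k)}{\sqrt m}\le\Big(1-\frac1{2H}\Big)E_k+\frac C{\sqrt m}.
$$
After $H\log m$ or more steps, the error is at most $C/\sqrt m$. Consequently $\|\hat w\|\le C$ and $\|\hat w-T\hat w\|\le C/\sqrt m$. By (4), $\epsilon\le C_1/\sqrt n$ for a deterministic constant $C_1$.

*Bounding $\Gamma$.* Let $J^\pi(u)$ be the value of $\pi$ under the mean reward $r+\phi^\top u$. It is affine in $u$. Put $F=J-J^{\pi^*}$. Then
$$
0\le F(u)\le F(u)+F(-u)=J(u)+J(-u)-2J(0)\le\omega(\|u\|_\phi).\tag{8}
$$

For any $w$, let $u(w)=w-Tw$. Then $\|u(w)\|_\phi\le2\|w-w^*\|_\phi$. Under the reward $r+\phi^\top u(w)$, the optimal $Q$-function is $\phi^\top w$. Applying (1) in these MDPs and using the last equality in (6), we get
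$$
\Gamma=\sum_{u}\big(J(u)-J^{\hat\pi}(u)\big),
$$
where $u$ runs over the $2d$ vectors $u(\hat w\pm\epsilon e_j)$. Each has $\|u\|_\phi\le4\epsilon$.

The policy $\hat\pi$ is optimal at $\hat u=u(\hat w)$, and $\|\hat u\|_\phi\le2\epsilon$. Hence
$$
J^{\hat\pi}(u)=2J(\hat u)-J^{\hat\pi}(2\hat u-u)\ge2J(\hat u)-J(2\hat u-u).
$$
Second differences of $J$ and $F$ agree, so (8) gives
$$
J(u)-J^{\hat\pi}(u)\le F(u)+F(2\hat u-u)-2F(\hat u)\le2\omega(8\epsilon).
$$
Thus $R_M(\hat\pi)\le\Gamma\le4d\,\omega(8\epsilon)$.

*Bounding the remainder.* For $n\ge C$ we have $\tau_3\hat\lambda_3^{-1/2}\le1/(2H)$. Then (2), (4) and Lemma 8 give $\|(I-\gamma\hat G)x\|_\phi\ge\|x\|_\phi/(2H)$ for all $x$. So $\hat v$ exists, and
$$
\|\hat v\|\le C\|\hat b\|\le\frac Cm\sum_{i\in\mathcal D_3}g(s_i')\le C\hat\sigma.
$$
The last step uses $0\le g\le\bar g$. By (7), $\hat U\le\Gamma+C\hat\sigma/\sqrt n$.

The vectors $\hat w$ and $\hat w\pm\epsilon e_j$ are within $2\epsilon$ of $w^*$. If $\Delta(s)>4\epsilon$, then $\pi^*(s)$ is greedy for all of them, and so $g(s)=0$. Let $p=\nu_b(\Delta\le4C_1/\sqrt n)$. By Markov's inequality, except with probability $\delta/4$, at most $4mp/\delta$ next states in $\mathcal D_3$ have $\Delta\le4C_1/\sqrt n$. Therefore
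$$
\hat\sigma^2\le\bar g^2\Big(\frac{4p}\delta+\frac Lm\Big)\le\frac Cn\Big(p+\frac1n\Big).
$$
This gives the stated bound. The total failure probability is less than $2\delta$. ∎

**Proof of Lemma 3.** Let $\|u\|_\phi\le\rho$. The optimal $Q$-function $Q_u$ for the reward $r+\phi^\top u$ is linear and satisfies $\|Q_u-Q^*\|_\infty\le H\rho$. The difference $Q_u(s,a)-Q_u(s,\pi^*(s))$ is zero if the two actions have equal features. Otherwise it is at most $2H\rho-\Delta(s)$. Applying (1) to $\pi^*$ in the perturbed MDP gives
$$
J(u)-J^{\pi^*}(u)\le2H^2\rho\;d^{\pi^*}(\Delta\le2H\rho).
$$
Adding the same bound for $-u$ proves the claim. ∎

### 7.2 Proofs for Section 3

We use two elementary observations.

First, suppose the learner is honest on two MDPs $M^+$ and $M^-$ whose data laws are each within total variation $1/8$ of that of $M$. Under $M$, each inequality $\hat U\ge R_{M^\pm}(\hat\pi)$ fails with probability at most $\delta+1/8\le1/4$. So, with probability at least $1/2$,
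$$
\hat U\ge\tfrac12\inf_\pi\big\{R_{M^+}(\pi)+R_{M^-}(\pi)\big\}.\tag{9}
$$

Second, let $M$ be noisy and put $c_0=(1-\|r\|_\infty)/12$. Changing its mean reward by at most $c_0/\sqrt n$ gives valid $\pm1$ rewards. The one-sample $\chi^2$-divergence is at most $c_0^2/(n(1-\|r\|_\infty^2))\le1/(144n)$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the data law moves by at most $1/16$ in total variation.

The next lemma also perturbs the dynamics. For $u\in\mathbb R^d$, let
$$
D_u=h_{w^*+u}+h_{w^*-u}-2h_{w^*}\ge0.
$$
If $a$ and $a'$ are both optimal at $s$, then
$$
D_u(s)\ge\big|u^\top(\phi(s,a)-\phi(s,a'))\big|.\tag{10}
$$

**Lemma 9.** *Let $M$ be a noisy linear MDP and $c_1=c_0/(4H)$. Let $P'$ be a linear kernel, and put*
$$
\chi=\mathbb E_{\mu_b}\,\chi^2\big(P'(\cdot\mid s,a)\,\|\,P(\cdot\mid s,a)\big)\in[0,\infty].
$$
*Suppose $\|u\|_\phi\le c_1/\sqrt n$ and $0\le t\le c_1\max\{1/n,\ (n(1+\chi))^{-1/2}\}$. Let $P_t=(1-t)P+tP'$. Under $M$, every honest learner satisfies, with probability at least $1/2$,*
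$$
\hat U\ge\frac12\inf_\pi\mathbb E^\pi_{P_t}\sum_{k\ge0}\gamma^k\Big[D_u(s_k)+2\big(V^*(s_k)-Q^*(s_k,a_k)\big)\Big].\tag{11}
$$

*Proof.* Let $M^\pm$ have kernel $P_t$ and rewards in $\{-1,1\}$ with mean
$$
r^\pm=\phi^\top(w^*\pm u)-\gamma P_th_{w^*\pm u}.
$$
Then $\|r^\pm-r\|_\infty\le2\|u\|_\phi+2Ht\le c_0/\sqrt n$. So $M^\pm$ are valid linear MDPs, with optimal $Q$-functions $\phi^\top(w^*\pm u)$. By (1), the expectation in (11) equals $R_{M^+}(\pi)+R_{M^-}(\pi)$.

The reward change moves the data law by at most $1/16$. The kernel change moves it by at most $nt$, by coupling. It also moves it by at most $t\sqrt{n\chi/2}$ when $\chi<\infty$, by Pinsker's inequality. One of these two bounds is at most $c_1\le1/16$. Now apply (9). ∎

**Proof of Theorem 5.**

(a) Let $u$ attain $\omega(c_0/\sqrt n)$. Let $M^\pm$ have kernel $P$ and mean rewards $r\pm\phi^\top u$. For any $\pi$, the two regrets sum to $J(u)+J(-u)-2V^\pi\ge\omega(c_0/\sqrt n)$. Apply (9).

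(b) Let $s^\circ$ be a tie, with optimal actions $a,a'$ that have different features. Let $P'$ send every pair to $s^\circ$. This kernel is linear because the constant function $1=P1$ is linear. Take $t=c_1/n$, and take $u$ of length $c_1/\sqrt n$ in the direction $\phi(s^\circ,a)-\phi(s^\circ,a')$. Under $P_t$, every policy is at $s^\circ$ at time 1 with probability at least $t$. By (10), the $k=1$ term of (11) is at least $cn^{-3/2}$.

(c) Take $u=\rho e_3$ with $\rho=c_1/\sqrt n$. For $x\in[0,\rho/2]$,
$$
D_u(x)=\big((1-x)\rho-x/2\big)_+\ge\rho/4.
$$
It suffices to prove each of the three rates separately, and then use the slowest.

If $\alpha<\infty$, take $t=0$. The $k=0$ term of (11) is at least $c\rho\,\zeta_\alpha([0,\rho/2])\ge cn^{-(1+\alpha)/2}$.

If $\beta<\infty$, let $p=(\rho/2)^\beta$, and let $\tilde\zeta$ be $\zeta_\beta$ conditioned on $[0,\rho/2]$. Consider the linear kernel
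$$
P'=\big(\phi^{(1)}+\phi^{(2)}\big)\tilde\zeta+\big(1-\phi^{(1)}-\phi^{(2)}\big)\delta_{\mathsf z}.
$$
It agrees with $P$ away from $\mathsf o$. At $(\mathsf o,1)$ and $(\mathsf o,2)$, its density with respect to $P$ is at most $4/p$. Since $\mu_b(\mathsf o,3)=0$, we get $\chi\le4/p$, and we may take $t=c_1\sqrt{p/(5n)}$. Under $P_t$ and any policy, the law of $s_1$ dominates $(t/2)\tilde\zeta$. So the $k=1$ term of (11) is at least $ct\rho\ge cn^{-1-\beta/4}$.

Finally, $x=0$ is a tie, so (b) gives $cn^{-3/2}$. ∎

### 7.3 Proof for Section 4

**Proof of Theorem 6.** Constants here may depend on the instance. Let $\sigma$ be the hitting time of $\mathcal X$. For a kernel $P'$, put $q(P')=\mathbb E_{P'}^{\pi^*}\gamma^\sigma$, with $\gamma^\infty=0$.

*The learner.* Let $N(s,a)$ be the sample counts, and let $\hat r,\hat P$ be the empirical means and transition frequencies. Put $L'=\log(4|\mathcal S|^2|\mathcal A|/\delta)$. Let $\mathcal C$ consist of the linear MDPs $M'$ whose mean reward $r'$ and kernel $P'$ satisfy
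$$
|r'(s,a)-\hat r(s,a)|\le\sqrt{\frac{2L'}{N(s,a)}},\qquad\Big|\sqrt{P'(s'\mid s,a)}-\sqrt{\hat P(s'\mid s,a)}\Big|\le\sqrt{\frac{L'}{N(s,a)}}
$$
for all $s'$ and all observed $(s,a)$. Return a deterministic policy $\hat\pi$ that is greedy for the optimal $Q$-function of some member of $\mathcal C$, together with $\hat U=\sup_{M'\in\mathcal C}R_{M'}(\hat\pi)$. If $\mathcal C$ is empty, return any policy and $\hat U=\infty$.

Given the counts, the true MDP violates each constraint with probability at most $2e^{-L'}$. For rewards this is Hoeffding's inequality. For transitions it is the binomial Chernoff bound, combined with $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. Hence $M\in\mathcal C$ with probability at least $1-\delta$, and the learner is honest.

*Reduction to a hitting probability.* For large $n$, with probability at least $1-2\delta$, we have $M\in\mathcal C$ and $N(s,a)\ge n\mu_b(s,a)/2$ for all pairs. Work on this event, and let $M'\in\mathcal C$.

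The entries of $r'-r$ and $P'-P$ are at most $C/\sqrt n$ in absolute value at logged pairs. By linearity and Assumption 2, the same holds at all pairs. Hence $\|Q^*_{M'}-Q^*\|_\infty\le C/\sqrt n$. Moreover, $\hat P$ vanishes wherever $P$ does, so
$$
\ell(P'):=\sum_{(s,a)\text{ logged}}\ \sum_{s':\,P(s'\mid s,a)=0}P'(s'\mid s,a)\le\frac Cn.\tag{12}
$$

For large $n$ and $s\notin\mathcal X$, the optimal actions in every member of $\mathcal C$ are exactly those with feature $\phi(s,\pi^*(s))$. So outside $\mathcal X$, the policy $\hat\pi$ incurs no loss in $M'$ and has the same transitions as $\pi^*$. On $\mathcal X$ it loses at most $C/\sqrt n$ per step, since it is greedy for a function within $C/\sqrt n$ of $Q^*_{M'}$. By (1),
$$
R_{M'}(\hat\pi)\le Cn^{-1/2}q(P').\tag{13}
$$
This proves the upper bound in case 1, where we use $q\le1$, and in case 4, where $q=0$.

*Upper bounds in cases 2 and 3.* Here $\mathcal R\cap\mathcal Y=\emptyset$. Under $P$ and $\pi^*$, no transition leaves $\mathcal R$, and none enters $\mathcal Y$ from outside. Under $P'$, such transitions have probability at most $C/\sqrt n$. In particular, the chain is outside $\mathcal R$ at time $k$ with probability at most $Ck/\sqrt n$. Put
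$$
\ell'(P')=\sum_{s\in\mathcal R}P'(\mathcal Y\mid s,\pi^*(s)).
$$
A first entrance to $\mathcal Y$ at time $k+1$ comes either from $\mathcal R$ or from outside $\mathcal R\cup\mathcal Y$. Its probability is therefore at most $\ell'(P')+Ck/n$. Since $\mathcal X\subseteq\mathcal Y$, summing against $\gamma^{k+1}$ gives
$$
q(P')\le C\big(\ell'(P')+1/n\big).
$$
In both cases $\ell'(P')\le C/\sqrt n$, so (13) gives $\hat U\le C/n$.

Now suppose there is no leak. The linear kernels form a polytope, on which $\ell$ and $\ell'$ are nonnegative linear functions. Every vertex with $\ell=0$ has $\ell'=0$, since otherwise it would be a leak. There are finitely many vertices, so $\ell'\le C\ell$ at all of them, and hence on the whole polytope. By (12), $q(P')\le C/n$. Then (13) gives $\hat U\le Cn^{-3/2}$.

*Lower bounds.* Case 3 is Theorem 5(b). Case 4 is immediate, because regret is nonnegative.

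For cases 1 and 2, fix a unit vector $u_0$ that is not orthogonal to any nonzero difference $\phi(s,a)-\phi(s,a')$. Let $u=c_1u_0/\sqrt n$. By (10), the bracket in (11) is at least $c/\sqrt n$ whenever $s_k\in\mathcal X$. It is at least a positive constant whenever $s_k\notin\mathcal X$ and $\phi(s_k,a_k)\ne\phi(s_k,\pi^*(s_k))$.

Under the linear kernel $P_t$, we can couple the state sequences of any $\pi$ and of $\pi^*$ so that they agree up to the first time one of these two events occurs. That time is at most the hitting time $\sigma$ of the $\pi^*$-chain. The right side of (11) is therefore at least $cn^{-1/2}q(P_t)$.

In case 1, take $t=0$ and use $q(P)>0$. In case 2, let $P'$ be a leak. Then $\chi<\infty$, so we may take $t=c/\sqrt n$. There is a fixed finite path under $\pi^*$ from the support of $\mu$ to $\mathcal X$ that uses one transition of $P'$ and otherwise only transitions of $P$. Thus $q(P_t)\ge ct$, which gives the lower bound $c/n$. ∎

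### 7.4 Proof for Section 5

**Proof of Theorem 7.** Let $N=32n^2$ and $\eta=1/(12\sqrt n)$. The states are $\mathsf o,\mathsf x,\mathsf z$ and the *middle states* $1,\dots,N$. The initial state is $\mathsf o$. Under $\mu_b$, each named state has mass $1/4$, the remaining mass is uniform on the middle states, and the action is uniform on $\{1,2\}$.

*The family.* Let $\mathcal F=\{f_0,f_1,f_2\}$. At every $s\ne\mathsf x$, all three functions equal $0$ for action 1 and $-1/2$ for action 2. At $\mathsf x$, set $f_j(\mathsf x,a)=-\eta\,\mathbb 1\{a=j\}$.

For a set $I$ of $N/2$ middle states, let $M_{j,I}$ have $\pm1$ rewards with mean $f_j$. Its transitions do not depend on the action:

- States in $I$ lead to $\mathsf x$.
- The other middle states, $\mathsf x$ and $\mathsf z$ lead to $\mathsf z$.
- From $\mathsf o$, the next state is uniform on $I$ if $j\in\{1,2\}$, and uniform on the other middle states if $j=0$.

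Let $\mathfrak M$ be the family of all $M_{j,I}$. Every $f\in\mathcal F$ has $\max_af(s,a)=0$, so in $M_{j,I}$ we have $\mathcal Tf=f_j=Q^*$. A middle state has probability at most $2/N$ at any time, and each of its pairs has $\mu_b$-mass $1/(8N)$. All other pairs have mass $1/8$. So concentrability is at most $16$.

In $M_{0,I}$, no policy reaches $\mathsf x$. All reachable states then have action gap $1/2$, and all $\mathcal F$-greedy policies are optimal. For $j\in\{1,2\}$, every policy is at $\mathsf x$ at time 2, so
$$
R_{M_{j,I}}(\pi)\ge\gamma^2\eta\,\pi(j\mid\mathsf x).\tag{14}
$$

*Indistinguishability.* Let $\bar{\mathbb P}_j$ be the data law under $M_{j,I}$ with $I$ uniformly random. We may generate it by sampling with $I=\{1,\dots,N/2\}$ and then relabeling the middle states by a uniform permutation.

Each tuple involves at most one middle state. Given which tuples involve one, and the half it belongs to, these states are independent and uniform in their halves. A repetition therefore has probability at most $\binom n2\cdot2/N\le1/32$. Without a repetition, the relabeled states form a uniformly random sequence of distinct labels, whatever their halves.

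So $\bar{\mathbb P}_j$ is within total variation $1/32$ of the law obtained by always assigning uniformly random distinct labels. That law does not depend on which half follows $\mathsf o$. It depends on $j$ only through the rewards at $\mathsf x$. Relative to $j=0$, these change it by at most $\sqrt{n\eta^2/2}\le1/16$. Hence $\bar{\mathbb P}_1$ and $\bar{\mathbb P}_2$ are within $1/8$ of $\bar{\mathbb P}_0$.

*Conclusion.* For $j\in\{1,2\}$, the event $\{\hat U\ge\gamma^2\eta\,\hat\pi(j\mid\mathsf x)\}$ does not refer to $I$. By honesty and (14), it has $\bar{\mathbb P}_j$-probability at least $1-\delta$. It therefore has $\bar{\mathbb P}_0$-probability at least $3/4$. When both events hold, $\hat U\ge\gamma^2\eta/2$. This has probability at least $1/2$ under $\bar{\mathbb P}_0$, and hence under $M_{0,I}$ for some $I$. ∎

## 8 Concluding Remarks

In the linear setting, the fast rate $n^{-(1+\alpha)/2}$ can be certified across all instances with margin exponents $(\alpha,\beta)$ exactly when $\alpha\le\min\{1+\beta/2,\,2\}$. This range always includes the $1/n$ regime. Beyond it, the regret continues to improve with $\alpha$, but the data cannot exclude rare visits to the decision boundary.

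Our results are sharp in $n$. We have not optimized the dependence on dimension, horizon or coverage. The construction in Theorem 7 logs states that no policy reaches, so it leaves open what can be certified for general function classes when the data consist of whole trajectories.
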